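\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Split-Rate Optimistic Hedge in General-Sum Games:\\
Tuning-Free Constant Regret and the Price of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known individual regret bound for general-sum games with $n$ players and at most $d$ actions is $O(\sqrt n\log d)$, attained by MORM \citep{morm} and CAOH \citep{caoh}.
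Both algorithms are tuned to $n$ and $d$, both bounds are the same for all games of a given size, and both proofs require every player to receive exact feedback from one fixed game.
We ask whether these restrictions are needed, and remove them with \emph{Split-Rate Optimistic Hedge} (SROH), which has closed-form updates and can be kernelized.
When each player knows only its own index and its own number of actions $d_i$, SROH has regret $O(\sqrt{n\log d_i\log d})$ in every game.
The same dynamics have regret $O(\sqrt k\,\log^{5/2}k\,\log d)$ when each loss depends on at most $k\ge2$ opponents, however large $n$ is.
With another step size schedule, a player who knows the size of the game has regret $O\bigl(\sqrt{\log d_i\sum_j\log d_j}\bigr)$ even if its opponents run the algorithm on adversarial losses.
Finally, we determine the cost of withholding the indices.
Among deterministic event-driven rules that are shared by all players and do not depend on $n$, the optimal rate is $\sqrt{n\log n}\,\log d$, and SROH attains it.
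\end{abstract}

\section{Introduction}\label{sec:intro}
Regret minimization lets the players of a game approach a coarse correlated equilibrium (CCE) by looking only at their own losses.
If nobody has external regret above $R$ after $T$ rounds, the average joint play is an $R/T$-approximate CCE \citep{cbl}.
Regret of order $\sqrt T$ is unavoidable against an adversary, but it is now known that players who learn together can keep their regret bounded for all time.
The sharpest bound of this kind is $O(\sqrt n\log d)$.
It was proved by \citet{morm} for Multiplicatively Optimistic Regret Matching (MORM), and by \citet{caoh} for Cautiously Adaptive Optimistic Hedge (CAOH), which can also be kernelized.

These guarantees rest on a global agreement.
In CAOH, every player sets its base inverse step size to $128\sqrt n$ and uses a scale determined by the largest action set in the game.
The reason is that the analysis closes a loop: a player moves little when its losses are predictable, and its losses are predictable when the others move little.
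The loop contracts only if the step sizes are small in terms of $n$.
Consequently, the players must know the size of the game, they pay $\sqrt n\log d$ even when they barely interact, and the guarantee of one player is conditional on the feedback of all the others.
This leads to the following question:
\begin{center}
\itshape Can players attain the best known constant regret without knowing the size of the game,\\ and do better when the game allows it?
\end{center}

\paragraph{Contributions.}
We show that they can.
Our algorithm, \emph{Split-Rate Optimistic Hedge} (SROH), applies one adaptive step size to the cumulative loss and another to the prediction.
Write $\Lambda_i=1+\log d_i$ and $\Lambda=1+\log d$.
We prove three results.
\begin{itemize}
\item First, if player $i$ knows only $i$ and $d_i$, its regret under self-play is at most $75\sqrt{n\Lambda_i\Lambda}$ (Theorem~\ref{thm:main}).
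This is below the bounds proved for the tuned CAOH and MORM, for all $n$ and $d$.
With no change to the algorithm, $n$ is replaced, up to logarithmic factors, by an effective number of opponents, such as the degree of a graphical game.

\item Second, the loop can be cut altogether (Theorem~\ref{thm:local}).
A player can guarantee regret $68\sqrt{\Lambda_i\sum_j\Lambda_j}$ whenever the opponents who affect it run SROH with a suitable schedule, whatever loss vectors those opponents receive.

\item Third, the asymmetry in the first result has a purpose (Theorem~\ref{thm:symmetric}).
A symmetric version of SROH has regret $O(\sqrt{n\log n}\,\log d)$, and we prove a matching lower bound for all symmetric, deterministic, event-driven rules that do not depend on $n$.
\end{itemize}
For dense games with equal action sets, the order of our bound is still $\sqrt n\log d$, and the gain lies in the weaker hypotheses.
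For sparse or unbalanced games, the order improves as well.

\section{Related work}\label{sec:related}
\paragraph{No-regret learning in games.}
\citet{syrgkanis} used optimistic learning \citep{rs} to obtain individual regret of order $T^{1/4}$ in general-sum games.
The dependence on $T$ became polylogarithmic in \citet{dfg}, and logarithmic in \citet{lrl}, \citet{cautious}, and \citet{halog}.
Table~\ref{tab:comparison} lists the bounds closest to ours.

\begin{table}[t]
\centering\small
\caption{Individual external regret in general-sum games. The last column shows what a player must know besides its own action set. The effective number of opponents $k\le n-1$ is defined in Section~\ref{sec:notation}, and $\widetilde O$ hides powers of $\log(2+k)$ only.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Algorithm & Regret of player $i$ & Input\\
\midrule
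\citet{halog} & Optimistic Hedge & $O(\sqrt n\log d_i\log T)$ & $n,T$\\
\citet{morm} & MORM & $96\sqrt n\,(2+\log d)$ & $n,d$\\
\citet{caoh} & CAOH & $5120\sqrt n\log d$ & $n,d$\\
\midrule
Theorem~\ref{thm:main} & SROH & $\min\{75\sqrt{n\Lambda_i\Lambda},\ \widetilde O(\sqrt{1+k}\,\Lambda)\}$ & own index\\
Theorem~\ref{thm:local} & SROH & $68\sqrt{\Lambda_i\sum_j\Lambda_j}$ & $\sum_j\Lambda_j$\\
Theorem~\ref{thm:symmetric} & SROH & $O(\sqrt{(1+k)\log(2+k)}\,\Lambda)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Constant regret bounds.}
\citet{echo} and \citet{hood} proved the horizon-free bounds $O(n^{21}\log^4d)$ and $O(n^3\log^2d)$, using predictors whose order grows with $n$.
MORM and CAOH reach $O(\sqrt n\log d)$ with one-step prediction.
Their factor $\sqrt n$ comes from the subadditivity of squared Hellinger distance over product distributions, which we use in the same way.
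Optimistic Hedge with a constant step size also has bounded regret \citep{hahorizon}, but this regret can be exponential in the size of the game \citep{dagan}.
For sparse games, \citet[Theorem~C.4]{swap} refine their $O(\log T)$ swap regret bound with a step size tuned to the degree.

\paragraph{Adaptive and cautious step sizes.}
Step sizes driven by the variation of the losses give fast rates in zero-sum and variationally stable games \citep{rs,hsieh21}.
They also give corruption-robust and scale-free dynamics, whose regret in general-sum games is logarithmic in $T$ \citep{corrupted,scalefree}.
SROH combines such step sizes with three further known ideas.
The first is to tune Hedge by the cumulative variance of the losses \citep{cms,adahedge}.
The second is to take a longer step on the prediction than on the past \citep{hsieh22}; MORM likewise keeps its optimistic correction at a fixed rate.
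The third is cautiousness, the principle that a player who is ahead should slow down \citep{cautious,caoh}.
What we add is a coupling of these ingredients that bounds the movement of the strategy on every loss sequence, and the consequences of this bound for games.

\paragraph{Lower bounds.}
\citet{tsuchiya} determines the minimax regret of deterministic dynamics in two-player zero-sum games.
Our lower bound concerns the number of players instead.
One of its steps forces a learner to move by means of random losses that are constant on blocks, a device familiar from online learning with limited switching \citep{altschuler}.

\section{Problem setup, algorithm, and main results}\label{sec:setup}

\subsection{Setup and notation}\label{sec:notation}
We use the model of \citet{caoh}.
Player $i\in[n]$ has $d_i\ge2$ actions and a loss function $\ell_i:\prod_j[d_j]\to[0,1]$.
We put $d=\max_id_i$, $\Lambda_i=1+\log d_i$, and $\Lambda=1+\log d$.
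Given mixed strategies $x_j$ in the simplices $\Delta_{d_j}$, the vector $\ell_i(x_{-i})\in[0,1]^{d_i}$ lists the expected losses of the actions of player $i$ when its opponents randomize independently.
In round $t$, all players choose $x_i^t\in\Delta_{d_i}$ at once, and player $i$ then sees a loss vector $\ell_i^t\in[0,1]^{d_i}$.
Under \emph{self-play}, $\ell_i^t=\ell_i(x_{-i}^t)$ for all $i$ and $t$.
With $L_i^t=\sum_{s\le t}\ell_i^s$, the external regret is
\[
 R_i^T=\sum_{t=1}^T\ip{x_i^t}{\ell_i^t}-\min_{a}L_{i,a}^T .
\]
We write $\softmax(z)_a=e^{z_a}/\sum_be^{z_b}$ and $\log_+z=\max\{\log z,0\}$.
The symbols $\Var_p$ and $\Cov_p$ refer to a coordinate drawn from $p$, and $H(p,q)=\norm{\sqrt p-\sqrt q}_2$ is the Hellinger distance.

A nonnegative $n\times n$ matrix $W$ with zero diagonal is a \emph{sensitivity matrix} of the game if
\begin{equation}\label{eq:W}
 \norm{\ell_i(x_{-i})-\ell_i(y_{-i})}_\infty^2\le\sum_jW_{ij}H^2(x_j,y_j)
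 \qquad\text{for all $i$ and all mixed profiles $x,y$.}
\end{equation}
We call $k_i=\sum_jW_{ij}$ the \emph{effective number of opponents} of player $i$, and put $k=\max_ik_i$.
The matrix is used only to state bounds, so the most favorable one may be chosen.
Lemma~\ref{lem:hellinger} verifies two examples.
\begin{enumerate}
\item[(W1)] If $\ell_i$ depends only on $a_i$ and on the actions of a set $\mathcal N_i$ of opponents, we may take $W_{ij}=\one\{j\in\mathcal N_i\}$. In particular, every game admits $k\le n-1$.
\item[(W2)] If changing $a_j$ changes $\ell_i$ by at most $\lambda_{ij}$ for $j\ne i$, we may take $W_{ij}=\lambda_{ij}\sum_{l\ne i}\lambda_{il}$. For instance, $k\le1$ when each loss is an average over the opponents of pairwise losses in $[0,1]$.
\end{enumerate}

\subsection{Split-Rate Optimistic Hedge}\label{sec:algorithm}
A \emph{schedule} is a nondecreasing function $\phi:[1,\infty)\to[1,\infty)$ such that $\phi(v)\ge\sqrt v$ and $\phi(v)/v$ is nonincreasing.
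The minimum of two schedules is a schedule.
Algorithm~1 describes one player, whose index we omit from the state variables.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} Split-Rate Optimistic Hedge (SROH) for player $i$\\[3pt]
\textbf{Input:} number of actions $d_i$ and a schedule $\phi$.\\
\textbf{Initialize:} $L^0=\ell^0=0$, $v_0=1$, and $G_0=0$.\\
\textbf{For} $t=1,2,\ldots$:
\begin{enumerate}
\item Set $\beta_t=8\phi(v_{t-1})+G_{t-1}$ and $\gamma_t=4\bigl(v_{t-1}\phi(v_{t-1})\bigr)^{1/3}$.
\item Play $x^t=\softmax\bigl(-L^{t-1}/\beta_t-\ell^{t-1}/\gamma_t\bigr)$ and observe $\ell^t$.
\item Compute $\sigma_t=\Var_{x^t}(\ell^t)$ and $\delta_t=\Var_{x^t}(\ell^t-\ell^{t-1})$.
\item Set $L^t=L^{t-1}+\ell^t$, \ $v_t=v_{t-1}+\delta_t/\Lambda_i$, \ and $G_t=G_{t-1}+\sigma_t/(5\Lambda_i\gamma_t)$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{The role of the two step sizes.}
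Up to a prediction error, the optimistic step lowers the loss of round $t$ by a multiple of $\sigma_t/\gamma_t$.
The variable $G_t$ records these savings, and the algorithm spends them on a larger $\beta_t$.
This is our form of cautiousness.
It does not touch $\gamma_t$, so the player keeps saving at the same rate after it has slowed down.
For a fixed $\gamma_t$, the inverse step size $\beta_t$ therefore grows \emph{linearly} in the cumulative variance, which makes the movement $\sum_t\sigma_t/\beta_t^2$ of the Hedge part summable.
The variable $v_t$ records the prediction error and takes the place of the unknown $n$.

\paragraph{Kernelization.}
Suppose that the actions form a set $\mathcal V\subseteq\{0,1\}^m$ and that the losses are linear in the action, as in extensive-form games.
Then $x_a^t\propto\prod_{j:a_j=1}b_j$ for an explicit positive vector $b$.
The kernel of \citet{kernel} is $\mathcal K(b,b')=\sum_{a\in\mathcal V}\prod_{j:a_j=1}b_jb_j'$.
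If $b'$ is the all-ones vector with coordinates $j$ and $l$ set to zero, then $\mathcal K(b,b')/\mathcal K(b,\one)$ is the probability under $x^t$ that $a_j=a_l=0$.
Thus $O(m^2)$ kernel evaluations give the mean and the covariance matrix of the action, and hence $\sigma_t$ and $\delta_t$.

\subsection{Main results}\label{sec:results}
Besides $\sqrt v$, we use the schedules
\begin{gather*}
 \psi(v)=\sqrt v\,\bigl(1+\tfrac14\log v\bigr)^2,\qquad
 \phi_i(v)=\min\bigl\{\psi(v),\sqrt{\max\{v,i\}}\bigr\},\\
 \psi_h(v)=\sqrt h\,\psi\bigl(\max\{1,v/h\}\bigr)\qquad(h\ge1).
\end{gather*}
These are schedules because the derivative of $\log\psi$ with respect to $\log v$ lies in $[\frac12,1]$.
Note that $\phi_i$ involves neither $n$ nor $d$.

\begin{theorem}[Constant regret without tuning]\label{thm:main}
Suppose that each player $i$ runs Algorithm~1 with the schedule $\phi_i$ under self-play.
Then, for every player $i$ and every horizon $T$,
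\begin{equation}\label{eq:main}
 R_i^T\le75\sqrt{n\Lambda_i\Lambda}\le75\sqrt n\,(1+\log d).
\end{equation}
Moreover, for an absolute constant $C$ and every sensitivity matrix of the game,
\begin{equation}\label{eq:main-sparse}
 R_i^T\le C\sqrt{1+k_i}\,\log^{5/2}(2+k)\,\log d .
\end{equation}
On an arbitrary loss sequence, the same rule satisfies $R_i^T\le9\sqrt i\,\Lambda_i+9\sqrt{T\Lambda_i}$.
\end{theorem}

CAOH with its prescribed $\beta=128\sqrt n$ does not satisfy \eqref{eq:main-sparse}.
Its inverse step size is always at least $\beta$.
On the constant loss vector $(0,1,\ldots,1)\in\R^d$, it therefore gives the best action probability at most $e^{t/\beta}/d$ in round $t$, which is at most $d^{-1/2}$ for $t\le\frac\beta2\log d$.
Its regret is thus $\Omega(\sqrt n\log d)$ in a game with $k=0$.

The next theorem makes no assumption on what the opponents observe.
Their feedback may be noisy, come from a changing game, or be chosen by an adversary.

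\begin{theorem}[Constant regret under arbitrary feedback to the opponents]\label{thm:local}
Fix a player $i$ and a sensitivity matrix $W$.
Suppose that every $j$ with $W_{ij}>0$ runs Algorithm~1 with a schedule $\psi_{h_j}$, $h_j\ge1$, on arbitrary loss vectors in $[0,1]^{d_j}$.
The remaining opponents may play arbitrarily.
Let player $i$ run Algorithm~1 with the schedule $\psi_h$, and let
\[
 S\ge\Lambda_i+\sum_jW_{ij}\Lambda_j+\sum_{t=1}^T\norm{\ell_i^t-\ell_i(x_{-i}^t)}_\infty^2 .
\]
Then $R_i^T\le9\Lambda_i\psi_h(57S/\Lambda_i)$. In particular,
\[
 R_i^T\le68\sqrt{\Lambda_iS}\ \text{ if }h=57S/\Lambda_i,
 \qquad
 R_i^T=O\bigl(\sqrt{\Lambda_iS}\,\log^2(2S/\Lambda_i)\bigr)\ \text{ if }h=1 .
\]
\end{theorem}

If player $i$ itself has exact feedback, then $S=\sum_j\Lambda_j$ is valid in every game and for every horizon.
The resulting bound is stronger than $O(\sqrt n\log d)$ even under self-play.
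For example, if one player has $2^n$ actions and the others have two, it is $O(n)$ for the large player and $O(\sqrt n)$ for the others, whereas $\sqrt n\log d$ has order $n^{3/2}$.

Finally, we consider players who cannot use their indices.
Fix $d\ge2$.
A \emph{rule} is a deterministic map $A$ from finite sequences of vectors in $[0,1]^d$ to $\Delta_d$.
Let $\cR_A(n)$ be the supremum of $R_i^T$ over all games with $n$ players and $d$ actions each, all $i$, and all $T$, when everybody uses $A$ under self-play.
Put $\cC=[\frac14,\frac34]^d$.
We call $A$ \emph{event-driven} if it ignores an uninformative first round and reacts to some informative one:
\begin{enumerate}
\item[(E1)] $A(\frac12\one,\ell^1,\ldots,\ell^t)=A(\ell^1,\ldots,\ell^t)$ for every $t\ge0$ and all $\ell^1,\ldots,\ell^t$;
\item[(E2)] $A(\ell^\ast)\ne A(\emptyset)$ for some $\ell^\ast\in\cC$.
\end{enumerate}
Optimistic Hedge, MORM, and CAOH with any fixed parameters are event-driven, and so is SROH with any schedule.

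\begin{theorem}[The price of symmetry]\label{thm:symmetric}
There are absolute constants $C,c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If all players run Algorithm~1 with $\phi(v)=\sqrt v$ under self-play, then for all $i$ and $T$ and every sensitivity matrix,
$R_i^T\le C\sqrt{(1+k_i)\log(2+k)\,\Lambda_i\Lambda}$.
In particular, $R_i^T=O(\sqrt{n\log n}\,\log d)$ for $n\ge2$.
\item[(b)] For every $d\ge2$ and every event-driven rule $A$, there are infinitely many $n$ with
$\cR_A(n)\ge c\sqrt{n\log n}\,\log d$.
\end{enumerate}
\end{theorem}

Hence no deterministic self-tuning scheme for CAOH or MORM can preserve the rate $\sqrt n\log d$ while remaining symmetric and event-driven.

\section{Analysis}\label{sec:analysis}
We first derive the upper bounds from two properties of a single learner.
We then prove these properties and turn to the lower bound.
The supporting lemmas are proved in the appendices.

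\subsection{From regret and movement to the upper bounds}\label{sec:reduction}
Define the \emph{movement} of a player and the \emph{cost} of a schedule by
\[
 M_i^T=\sum_{t=1}^TH^2(x_i^t,x_i^{t+1}),\qquad
 I_\phi(v)=\int_1^v\bigl(s\phi(s)\bigr)^{-2/3}\,ds .
\]
The next two lemmas hold for Algorithm~1 with any schedule $\phi$, any loss sequence in $[0,1]^{d_i}$, and any $T\ge1$.

\begin{lemma}[Regret bound]\label{lem:regret}
$R_i^T\le9\Lambda_i\,\phi(v_T)$.
\end{lemma}

\begin{lemma}[Movement bound]\label{lem:movement}
$M_i^T\le\Lambda_i\bigl(8+3I_\phi(v_T)\bigr)$.
\end{lemma}

Since $\phi(s)\ge\sqrt s$, we always have $I_\phi(v)\le\log v$.
A player thus passes on only the logarithm of the prediction error that it suffers, and no smallness condition in terms of $n$ is needed.
For our schedules, we use the integrals
\[
 \int_1^\infty\frac{ds}{s(1+\frac14\log s)^{4/3}}=12,\qquad
 \int_0^h(s\sqrt h)^{-2/3}\,ds=3 .
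\]
The cost of a minimum of two schedules is at most the sum of their costs.
Together with the substitution $s\mapsto s/h$ for $\psi_h$, this gives
\begin{equation}\label{eq:costs}
 I_{\phi_j}(v)\le15+\log_+(v/j),\qquad I_{\psi_h}(v)\le15 .
\end{equation}
Let $v_{i,T}$ be the value of $v_T$ for player $i$, and put $U_i=\Lambda_iv_{i,T}$.
Because $\delta_1\le\frac14$ and $\Var_p(z)\le\norm z_\infty^2$,
\begin{equation}\label{eq:U}
 U_i\le\frac54\Lambda_i+\sum_{t=2}^T\norm{\ell_i^t-\ell_i^{t-1}}_\infty^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T$ and let $U=\max_jU_j$, so that $U\ge\Lambda$.
For each $a>0$, the function $\lambda\mapsto\lambda(53+3\log_+(a/\lambda))$ is increasing.
Lemma~\ref{lem:movement} and \eqref{eq:costs} therefore give $M_j^T\le\Lambda\bigl(53+3\log_+(U/(j\Lambda))\bigr)$.
By \eqref{eq:W} and \eqref{eq:U}, every sensitivity matrix satisfies
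\begin{equation}\label{eq:loop}
 U_i\le\frac54\Lambda+\Lambda\sum_jW_{ij}\Bigl(53+3\log_+\frac U{j\Lambda}\Bigr).
\end{equation}

To prove \eqref{eq:main}, take $W_{ij}=1$ for all $j\ne i$ and write $U=zn\Lambda$.
Suppose that $z\ge1$.
Apply \eqref{eq:loop} to a player with $U_i=U$, and bound $\frac54\Lambda$ by the missing term $j=i$.
Since $n!\ge(n/e)^n$,
\[
 z\le53+\frac3n\sum_{j=1}^n\log\frac{zn}j\le56+3\log z .
\]
The function $z-3\log z$ increases for $z\ge3$ and exceeds $56$ at $z=69$.
Hence $z\le69$ in all cases, and Lemma~\ref{lem:regret} yields
\[
 R_i^T\le9\sqrt{\Lambda_i\max\{U_i,\,i\Lambda_i\}}\le9\sqrt{69\,n\Lambda_i\Lambda}\le75\sqrt{n\Lambda_i\Lambda}.
\]

To prove \eqref{eq:main-sparse}, let $W$ be any sensitivity matrix and put $y=U/\Lambda\ge1$.
From \eqref{eq:loop},
\begin{equation}\label{eq:loop-sparse}
 U_i\le\Lambda y_i,\qquad\text{where } y_i=(1+k_i)(53+3\log y).
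\end{equation}
Maximizing over $i$ gives $y\le(1+k)(53+3\log y)\le59(1+k)\sqrt y$.
Thus $\log y=O(\log(2+k))$ and $y_i=O\bigl((1+k_i)\log(2+k)\bigr)$.
As $\phi_i\le\psi$ and $\psi(v)/v$ is nonincreasing,
\[
 R_i^T\le9\Lambda_i\psi(\Lambda y_i/\Lambda_i)\le9\Lambda\psi(y_i),
\]
which is \eqref{eq:main-sparse}.
The adversarial bound follows from Lemma~\ref{lem:regret}, since $\delta_t\le1$ implies $v_T\le1+T/\Lambda_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:movement} and \eqref{eq:costs}, each $j$ with $W_{ij}>0$ has $M_j^T\le53\Lambda_j$, whatever it observes.
Let $X=\sum_jW_{ij}\Lambda_j$ and $Y=\sum_{t\le T}\norm{\ell_i^t-\ell_i(x_{-i}^t)}_\infty^2$.
Minkowski's inequality, \eqref{eq:W}, and the Cauchy--Schwarz inequality give
\[
 \sum_{t=2}^T\norm{\ell_i^t-\ell_i^{t-1}}_\infty^2\le\bigl(\sqrt{53X}+2\sqrt Y\bigr)^2\le57(X+Y).
\]
So $U_i\le57S$ by \eqref{eq:U}, and Lemma~\ref{lem:regret} proves the claim.
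The two special cases follow from $\psi_h(h)=\sqrt h$, $9\sqrt{57}<68$, and $\psi_1=\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}(a)]
Here $I_\phi(v)=\log v$.
With $y=\max_jU_j/\Lambda$, we again have $M_j^T\le\Lambda(53+3\log y)$.
Hence \eqref{eq:loop-sparse} and the ensuing bound on $y_i$ remain valid.
Lemma~\ref{lem:regret} gives $R_i^T\le9\sqrt{\Lambda_iU_i}\le9\sqrt{\Lambda_i\Lambda y_i}$.
\end{proof}

\subsection{Regret bound}\label{sec:regret}
Put $g(v)=(v\phi(v))^{1/3}$, so that $\gamma_t=4g(v_{t-1})$ and $\sqrt v\le g(v)\le\phi(v)$.
The sequences $v_t,G_t,\beta_t,\gamma_t$ are nondecreasing, and
\begin{equation}\label{eq:basic}
 \sigma_t\le\tfrac14,\qquad\delta_t\le1,\qquad v_t\le2v_{t-1},\qquad\beta_t\ge2\gamma_t\ge8\sqrt{v_{t-1}}\ge8 .
\end{equation}
We follow the mix-loss analysis of Hedge \citep{adahedge}.
Let
\[
 \Phi_b(L)=-b\log\Bigl(\frac1{d_i}\sum_ae^{-L_a/b}\Bigr)=\min_{p\in\Delta_{d_i}}\bigl\{\ip pL+b\KL(p\|\one/d_i)\bigr\}.
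\]
The second expression shows that $\Phi_b(L)$ is nondecreasing in $b$ and is at most $\min_aL_a+b\log d_i$.
The following inequality, proved in Appendix~\ref{app:regret}, has a negative variance term of the kind introduced by \citet{dfg}.
Here that term is divided by $\gamma_t$, which can be much smaller than $\beta_t$.

\begin{lemma}[One-step regret]\label{lem:step-regret}
For every $t\ge1$,
\[
 \ip{x^t}{\ell^t}\le\Phi_{\beta_t}(L^t)-\Phi_{\beta_t}(L^{t-1})-\frac{\sigma_t}{5\gamma_t}+\frac{4\delta_t}{3\gamma_t}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Sum Lemma~\ref{lem:step-regret} over $t\le T$.
Since $\beta_t$ is nondecreasing and $\Phi_b(0)=0$, the differences of $\Phi$ add up to at most $\Phi_{\beta_T}(L^T)\le\min_aL_a^T+\Lambda_i\beta_T$.
The negative terms add up to $-\Lambda_iG_T$.
Therefore
\[
 R_i^T\le\Lambda_i(\beta_T-G_T)+\frac{\Lambda_i}3\sum_{t=1}^T\frac{v_t-v_{t-1}}{\sqrt{v_{t-1}}}
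 \le8\Lambda_i\phi(v_T)+\frac{1+\sqrt2}3\Lambda_i\sqrt{v_T}\le9\Lambda_i\phi(v_T).
\]
The middle step uses $v_t\le2v_{t-1}$ to bound each summand by $(1+\sqrt2)(\sqrt{v_t}-\sqrt{v_{t-1}})$.
\end{proof}

\subsection{Movement bound}\label{sec:movement}
The strategy changes because of the new loss, the new prediction, and the new step sizes.
The next lemma bounds these effects in one round, and the one after it sums them.
Both are proved in Appendix~\ref{app:movement}.

\begin{lemma}[One-step movement]\label{lem:step-movement}
For every $t\ge1$,
\[
 H(x^t,x^{t+1})\le0.7\Bigl(\frac{\sqrt{\sigma_t}}{\beta_t}+\frac{\sqrt{\delta_t}}{\gamma_t}+\frac{\sqrt{\delta_t}}{v_{t-1}}\Bigr).
\]
\end{lemma}

\begin{lemma}[Summability]\label{lem:sums}
With $I=I_\phi(v_T)$,
\[
 \sum_{t=1}^T\frac{\sigma_t}{\beta_t^2}\le\Lambda_i(2.55+3.4I),\qquad
 \sum_{t=1}^T\frac{\delta_t}{\gamma_t^2}\le\frac{\Lambda_iI}8,\qquad
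 \sum_{t=1}^T\frac{\delta_t}{v_{t-1}^2}\le2\Lambda_i .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:movement}]
By Cauchy--Schwarz, $(a+b+c)^2\le\frac32a^2+6b^2+6c^2$.
The two lemmas then give
\[
 M_i^T\le0.49\,\Lambda_i\Bigl(\tfrac32(2.55+3.4I)+\tfrac34I+12\Bigr)\le\Lambda_i(8+3I).\qedhere
\]
\end{proof}

\subsection{Lower bound for symmetric rules}\label{sec:lower}
Fix $d\ge2$ and a rule $A$.
Let $\rho(T)\ge0$ be the supremum of the regret of $A$ at time $T$ over all loss sequences in $\cC^T$.
We reproduce such sequences inside a fixed game.
For this we need a group of players whose actions reveal the current round.

Given a list of $m$ sequences in $\cC^T$, let $x_j^t$ be the strategy of $A$ in round $t$ of the $j$th sequence, and put $D(s,t)=\sum_{j=1}^mH^2(x_j^s,x_j^t)$.
We call the list a \emph{$T$-clock of size $m$} if
\begin{equation}\label{eq:clock}
 \sum_{s\in[T]\setminus\{t\}}e^{-D(s,t)/2}\le\frac14\qquad\text{for every }t\in[T].
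\end{equation}

\begin{lemma}[Clocks simulate adversaries]\label{lem:simulation}
If there is a $T$-clock of size $m$, then $\cR_A(2m+1)\ge\rho(T)$.
\end{lemma}

\begin{lemma}[Small clocks]\label{lem:small-clock}
Suppose that $A$ is event-driven and that $\cR_A(n)=O(\sqrt{n\log n})$ as $n\to\infty$.
Then, for infinitely many $T$, there is a $T$-clock whose size $m$ satisfies
\[
 \sqrt T\le2m+1\le\min\Bigl\{T^2,\ \frac{C_0\,\rho(T)^2}{\log^2d\,\log T}\Bigr\},
\]
where $C_0$ is an absolute constant.
\end{lemma}

The proofs are in Appendix~\ref{app:lower}.
The factor $\log T$ appears because a rule that does not know $n$ must have low regret on all time scales, and each scale forces it to move.
We start the members of the clock at random times, which spreads this movement evenly over the $T$ rounds.

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}(b)]
If $\limsup_n\cR_A(n)/\sqrt{n\log n}=\infty$, there is nothing to prove.
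Otherwise, take $T$ and $m$ from Lemma~\ref{lem:small-clock} and put $n=2m+1$.
By Lemma~\ref{lem:simulation} and $n\le T^2$,
\[
 \cR_A(n)^2\ge\rho(T)^2\ge\frac{n\log T\,\log^2d}{C_0}\ge\frac{n\log n\,\log^2d}{2C_0}.
\]
Since $n\ge\sqrt T$, infinitely many values of $n$ arise in this way.
\end{proof}

\section{Conclusion}
Splitting the step size of Optimistic Hedge bounds its movement on every loss sequence.
As a result, the $O(\sqrt n\log d)$ regret of CAOH and MORM can be obtained without knowing $n$ or $d$, and it improves in sparse games and for players with few actions.
With a known game size, it also survives arbitrary feedback to the opponents.
For deterministic event-driven rules that do not depend on $n$, symmetry raises the rate to $\sqrt{n\log n}\,\log d$.
We do not know whether symmetric players can avoid this factor by randomizing or by consulting the round number.

\appendix
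\section{Basic Lemmas}\label{app:basic}
The facts in this appendix are standard, and versions of most of them appear in \citet[Appendix~A]{caoh}.
In particular, Lemma~\ref{lem:rescaling} is their logit rescaling lemma with a smaller constant.
For a positive $p\in\Delta_m$ and $z\in\R^m$, write $p[z]=\softmax(\log p+z)$ and $\osc(z)=\max_az_a-\min_az_a$.

\begin{lemma}[Exponential tilts]\label{lem:tilt}
For every $f\in\R^m$,
\begin{gather}
 e^{-\osc(z)}\Var_p(f)\le\Var_{p[z]}(f)\le e^{\osc(z)}\Var_p(f),\label{eq:tilt-var}\\
 \ip{p[z]-p}f=\int_0^1\Cov_{p[sz]}(z,f)\,ds,\label{eq:tilt-mean}\\
 \log\sum_ap_ae^{z_a}=\ip pz+\int_0^1(1-s)\Var_{p[sz]}(z)\,ds,\label{eq:tilt-log}\\
 H(p,p[z])\le\frac12\int_0^1\sqrt{\Var_{p[sz]}(z)}\,ds.\label{eq:tilt-H}
\end{gather}
\end{lemma}
\begin{proof}
Each ratio $p[z]_a/p_a$ lies between $e^{-\osc(z)}$ and $e^{\osc(z)}$.
Since $\Var_p(f)=\min_c\sum_ap_a(f_a-c)^2$, this gives \eqref{eq:tilt-var}.
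Next, $\frac d{ds}\log p[sz]_a=z_a-\ip{p[sz]}z$.
It follows that $\frac d{ds}\ip{p[sz]}f=\Cov_{p[sz]}(z,f)$ and $\norm{\frac d{ds}\sqrt{p[sz]}}_2^2=\frac14\Var_{p[sz]}(z)$.
Integration gives \eqref{eq:tilt-mean} and \eqref{eq:tilt-H}.
Finally, \eqref{eq:tilt-log} is Taylor's formula for $s\mapsto\log\sum_ap_ae^{sz_a}$, whose derivative is $\ip{p[sz]}z$.
\end{proof}

\begin{lemma}[Rescaling]\label{lem:rescaling}
For $m\ge2$, a positive $p\in\Delta_m$, and $0<\alpha\le1$,
\[
 H\bigl(p,\softmax(\alpha\log p)\bigr)\le\tfrac12(1+\log m)\log(1/\alpha).
\]
\end{lemma}
\begin{proof}
Let $p_s=\softmax(e^s\log p)$ for $\log\alpha\le s\le0$.
Differentiating as above gives $\norm{\frac d{ds}\sqrt{p_s}}_2^2=\frac14\Var_{p_s}(\log p_s)$.
It suffices to bound this variance by $(1+\log m)^2$.
Draw $a$ from $p_s$ and put $Y=-\log p_{s,a}\ge0$.
Then $\Pr(Y>1+y)\le\min\{1,me^{-1-y}\}$, and so
\[
 \Var(Y)\le\E(Y-1)^2\le1+\int_0^{\log m}2y\,dy+\int_{\log m}^\infty2yme^{-1-y}\,dy
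 =1+\log^2m+\frac2e(1+\log m).
\]
For $m\ge2$, the last term is at most $2\log m$.
\end{proof}

\begin{lemma}[Hellinger distance and sensitivity]\label{lem:hellinger}
Let $P,Q$ be distributions on a finite set, and let $f$ take values in $[0,1]$.
Then $|\E_Pf-\E_Qf|\le H(P,Q)$.
If $P=\bigotimes_jp_j$ and $Q=\bigotimes_jq_j$, then
\[
 \sum_a\sqrt{P(a)Q(a)}=\prod_j\bigl(1-\tfrac12H^2(p_j,q_j)\bigr),\qquad H^2(P,Q)\le\sum_jH^2(p_j,q_j).
\]
Consequently, the matrices in (W1) and (W2) satisfy \eqref{eq:W}.
\end{lemma}
\begin{proof}
We have $|\E_Pf-\E_Qf|\le\frac12\norm{P-Q}_1\le\frac12H(P,Q)\norm{\sqrt P+\sqrt Q}_2\le H(P,Q)$.
The sum $\sum_a\sqrt{P(a)Q(a)}$ equals $1-\frac12H^2(P,Q)$ and factorizes over products.
Subadditivity then follows from $\prod_j(1-b_j)\ge1-\sum_jb_j$ for $b_j\in[0,1]$.
Applying these facts to the product over $\mathcal N_i$ proves (W1).
For (W2), replace the strategies of the opponents one at a time to obtain $\norm{\ell_i(x_{-i})-\ell_i(y_{-i})}_\infty\le\sum_{j\ne i}\lambda_{ij}H(x_j,y_j)$, and apply Cauchy--Schwarz.
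\end{proof}

\section{Proof of the One-Step Regret Bound}\label{app:regret}
\begin{proof}[Proof of Lemma~\ref{lem:step-regret}]
Let $q=\softmax(-L^{t-1}/\beta_t)$, so that $x^t=q[-\ell^{t-1}/\gamma_t]$.
Put
\[
 m_t=\Phi_{\beta_t}(L^t)-\Phi_{\beta_t}(L^{t-1})=-\beta_t\log\sum_aq_ae^{-\ell_a^t/\beta_t}.
\]
For $s\in[0,1]$, we have $q[-s\ell^t/\beta_t]=x^t[\ell^{t-1}/\gamma_t-s\ell^t/\beta_t]$.
By \eqref{eq:basic}, the last tilt has oscillation at most $\frac14+\frac18$.
Thus \eqref{eq:tilt-log}, \eqref{eq:tilt-var}, and $\beta_t\ge2\gamma_t$ give
\begin{equation}\label{eq:gap}
 \ip q{\ell^t}-m_t=\frac1{\beta_t}\int_0^1(1-s)\Var_{q[-s\ell^t/\beta_t]}(\ell^t)\,ds
 \le\frac{e^{3/8}}4\cdot\frac{\sigma_t}{\gamma_t}.
\end{equation}
Under any distribution, Cauchy--Schwarz and $ab\le a^2+b^2/4$ imply
\[
 \Cov(\ell^{t-1},\ell^t)=\Var(\ell^t)-\Cov(\ell^t-\ell^{t-1},\ell^t)\ge\tfrac34\Var(\ell^t)-\Var(\ell^t-\ell^{t-1}).
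\]
The distribution $q[-s\ell^{t-1}/\gamma_t]=x^t[(1-s)\ell^{t-1}/\gamma_t]$ is a tilt of $x^t$ with oscillation at most $\frac14$.
Hence, by \eqref{eq:tilt-mean} and \eqref{eq:tilt-var},
\begin{equation}\label{eq:gain}
 \ip{x^t-q}{\ell^t}=-\frac1{\gamma_t}\int_0^1\Cov_{q[-s\ell^{t-1}/\gamma_t]}(\ell^{t-1},\ell^t)\,ds
 \le-\frac{3e^{-1/4}}4\cdot\frac{\sigma_t}{\gamma_t}+e^{1/4}\frac{\delta_t}{\gamma_t}.
\end{equation}
Add \eqref{eq:gap} and \eqref{eq:gain}, and use $\frac34e^{-1/4}>0.58$, $\frac14e^{3/8}<0.37$, and $e^{1/4}<\frac43$.
\end{proof}

\section{Proof of the Movement Bound}\label{app:movement}
Write $\Delta v_t=v_t-v_{t-1}$ and $\Delta G_t=G_t-G_{t-1}$.
Because $\phi(v)/v$ is nonincreasing, so is $g(v)/v^{2/3}$.
Together with $8\phi(v_{t-1})\le\beta_t$, this gives
\begin{equation}\label{eq:ratios}
 \frac{\beta_{t+1}}{\beta_t}\le1+\frac{\Delta v_t}{v_{t-1}}+\frac{\Delta G_t}{\beta_t},\qquad
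 \frac{\gamma_{t+1}}{\gamma_t}\le\Bigl(\frac{v_t}{v_{t-1}}\Bigr)^{2/3}\le1+\frac23\cdot\frac{\Delta v_t}{v_{t-1}}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:step-movement}]
Put $\alpha=\beta_t/\beta_{t+1}$ and $\varepsilon=\Delta v_t/v_{t-1}+\Delta G_t/\beta_t$.
We pass from $x^t$ to $x^{t+1}$ through
\[
 r=\softmax(-L^t/\beta_t-\ell^t/\gamma_t)\qquad\text{and}\qquad r'=\softmax(\alpha\log r).
\]
First, $r=x^t[z]$ with $z=-\ell^t/\beta_t-(\ell^t-\ell^{t-1})/\gamma_t$, and $\osc(z)\le\frac18+\frac24=\frac58$.
By \eqref{eq:tilt-H}, \eqref{eq:tilt-var}, and the triangle inequality for standard deviations,
\[
 H(x^t,r)\le\frac{e^{5/16}}2\Bigl(\frac{\sqrt{\sigma_t}}{\beta_t}+\frac{\sqrt{\delta_t}}{\gamma_t}\Bigr).
\]
Second, Lemma~\ref{lem:rescaling} and \eqref{eq:ratios} give $H(r,r')\le\Lambda_i\varepsilon/2$.
Third, $x^{t+1}=r'[c\,\ell^t]$ with $c=(\alpha-\gamma_t/\gamma_{t+1})/\gamma_t$.
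Both $\alpha$ and $\gamma_t/\gamma_{t+1}$ lie in $[1-\varepsilon,1]$ by \eqref{eq:ratios}, so $|c|\le\varepsilon/4$.
The variance of $\ell^t$ is at most $\frac14$ under every distribution, and \eqref{eq:tilt-H} gives $H(r',x^{t+1})\le\varepsilon/16$.
By \eqref{eq:basic}, the last two steps together contribute at most
\[
 \frac9{16}\Lambda_i\varepsilon=\frac9{16}\Bigl(\frac{\delta_t}{v_{t-1}}+\frac{\sigma_t}{5\gamma_t\beta_t}\Bigr)
 \le\frac9{16}\cdot\frac{\sqrt{\delta_t}}{v_{t-1}}+\frac9{640}\cdot\frac{\sqrt{\sigma_t}}{\beta_t}.
\]
The lemma follows because $\frac12e^{5/16}+\frac9{640}<0.7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
We treat the three sums in reverse order.
Since $v_t\le2v_{t-1}$, we have $\delta_t/v_{t-1}^2\le2\Lambda_i(1/v_{t-1}-1/v_t)$, and the third bound follows by telescoping.

For $s\in[v_{t-1},v_t]$, we have $g(s)\le g(v_{t-1})\,s/v_{t-1}$.
Hence
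\[
 \int_{v_{t-1}}^{v_t}\frac{ds}{g(s)^2}\ge\frac{v_{t-1}}{v_t}\cdot\frac{\Delta v_t}{g(v_{t-1})^2},
 \qquad\text{and so}\qquad
 J:=\sum_{t=1}^T\frac{\Delta v_t}{g(v_{t-1})^2}\le2I .
\]
The second sum equals $\Lambda_iJ/16$, which proves the second bound.

For the first sum, \eqref{eq:basic} gives $\Delta G_t/\beta_t\le1/640$, and we have $\beta_{t+1}\ge\beta_t+\Delta G_t$.
Therefore
\[
 \frac{\sigma_t}{\beta_t^2}
 =5\Lambda_i\gamma_t\Bigl(1+\frac{\Delta G_t}{\beta_t}\Bigr)\Bigl(\frac1{\beta_t}-\frac1{\beta_t+\Delta G_t}\Bigr)
 \le5.1\,\Lambda_i\gamma_t\Bigl(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Bigr).
\]
By \eqref{eq:ratios}, $\gamma_{t+1}-\gamma_t\le\frac83g(v_{t-1})\Delta v_t/v_{t-1}$.
Also, $\beta_{t+1}\ge8\phi(v_{t-1})=8g(v_{t-1})^3/v_{t-1}$.
Summing by parts, we obtain
\[
 \sum_{t=1}^T\gamma_t\Bigl(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Bigr)
 \le\frac{\gamma_1}{\beta_1}+\sum_{t=1}^{T-1}\frac{\gamma_{t+1}-\gamma_t}{\beta_{t+1}}
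 \le\frac12+\frac J3\le\frac12+\frac{2I}3 .
\]
Multiplying by $5.1\,\Lambda_i$ gives the first bound.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{From clocks to games}
\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Let $\omega_1,\ldots,\omega_m$ be the sequences of the clock, and let $P^t=\bigotimes_{j=1}^mx_j^t$.
Partition $[d]^m$ into sets $E_1,\ldots,E_T$ so that $P^s(a)=\max_tP^t(a)$ for all $a\in E_s$.
Define the stochastic matrix $B$ by $B_{ts}=P^t(E_s)$.
For $s\ne t$, Lemma~\ref{lem:hellinger} gives
\[
 B_{ts}\le\sum_{a\in E_s}\sqrt{P^s(a)P^t(a)}\le e^{-D(s,t)/2}.
\]
By \eqref{eq:clock}, $\norm{B-\mathrm{Id}}_{\infty\to\infty}\le\frac12$.
So $B$ is invertible, and $\norm{B^{-1}}_{\infty\to\infty}\le2$.
For any $z\in[\frac14,\frac34]^T$, the vector $w=B^{-1}z=\frac12\one+B^{-1}(z-\frac12\one)$ therefore lies in $[0,1]^T$.
Let $f_z:[d]^m\to[0,1]$ take the value $w_s$ on $E_s$.
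Then
\begin{equation}\label{eq:interpolation}
 \E_{P^t}f_z=z_t\qquad\text{for every }t\in[T].
\end{equation}

Now fix any $\omega_0\in\cC^T$.
The game has two teams of $m$ players and one additional player.
When member $j$ of either team takes action $b$, its loss is $f_z$ evaluated at the action profile of the other team, where $z=(\omega_{j,b}^t)_{t\le T}$.
The additional player has losses defined in the same way from $\omega_0$ and the profile of the first team.

We claim that member $j$ of each team observes $\omega_j^t$ in every round $t\le T$.
If this holds before round $t$, then both teams play $P^t$ in round $t$, because $A$ is deterministic.
By \eqref{eq:interpolation}, the claim then holds in round $t$, which completes the induction.
Consequently, the additional player faces exactly $\omega_0$.
Taking the supremum over $\omega_0$ proves the lemma.
\end{proof}

\subsection{Preliminary estimates}
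From now on, $A$ satisfies the hypotheses of Lemma~\ref{lem:small-clock}.
The constants $c_0,c_1,C_0,C_1$ are absolute.
The constants in $O(\cdot)$ and the meaning of ``large $T$'' may depend on $A$ and $d$.

\begin{lemma}[Separating the first rounds]\label{lem:crude}
For $2\le N\le T$, there is a list of at least $N-1$ and at most $O(N\log T)$ sequences in $\cC^T$ such that $D(s,t)\ge2\log(8T)$ whenever $s<t\le N$.
\end{lemma}
\begin{proof}
For $2\le t\le N$, consider the sequence that equals $\ell^\ast$ in round $t-1$ and $\frac12\one$ in all other rounds.
By (E1), the rule plays $A(\emptyset)$ before round $t$ and $A(\ell^\ast)$ in round $t$.
These strategies differ by (E2).
Include $\lceil2\log(8T)/H^2(A(\emptyset),A(\ell^\ast))\rceil$ copies of this sequence for each $t$.
\end{proof}

For an integer $\tau\ge1$, let $\mu_\tau$ be the law of the following loss sequence.
It is constant on consecutive blocks of $\tau$ rounds, and its entries for different blocks and actions are independent and uniform on $\{\frac14,\frac34\}$.
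The expected maximum of $d\ge2$ independent standard Gaussians is at least an absolute positive constant times $\sqrt{\log d}$.
By the central limit theorem and boundedness of second moments, there are thus $c_0\in(0,1]$ and $m_0=m_0(d)$ such that
\begin{equation}\label{eq:best-action}
 \E_{\mu_\tau}\min_aL_a^s\le\frac s2-c_0\sqrt{s\tau\log d}
 \qquad\text{whenever $s/\tau$ is an integer and $s/\tau\ge m_0$.}
\end{equation}
For $s\ge m_0$, define
\[
 K(s)=\frac{\rho(s)^2}{c_0^2\,s\log d}.
\]
Under $\mu_1$, the rule has expected loss $\frac12$ in each round, so \eqref{eq:best-action} gives $K(s)\ge1$.
On the other hand, Lemma~\ref{lem:crude} with $N=T$ produces a $T$-clock of size between $T-1$ and $O(T\log T)$.
Lemma~\ref{lem:simulation} and the assumption on $\cR_A$ then give $\rho(T)=O(\sqrt T\log T)$.
Hence
\begin{equation}\label{eq:K}
 1\le K(T)=O(\log^2T).
\end{equation}

Call $T\ge m_0^4$ \emph{good} if $K(s)\le2K(T)$ for all integers $s\in[T^{1/4},T]$.
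There are infinitely many good $T$.
Indeed, if $K$ is unbounded, every large $T$ at which $K$ reaches a new maximum is good.
Otherwise, let $K^\ast=\limsup_sK(s)\ge1$.
Then $K(s)\le\frac43K^\ast$ for all large $s$, and $K(T)\ge\frac23K^\ast$ infinitely often.

For the rest of the proof, fix a large good $T$ and put
\[
 K=K(T),\qquad\tau_0=\lceil8K\rceil,\qquad N=\lfloor\sqrt T\rfloor,\qquad\theta=T^{-1/16}.
\]

\subsection{Low regret forces movement}
The truncation at $\theta$ in the next lemma will be needed for concentration.

\begin{lemma}[Forced movement]\label{lem:forced}
Let $\tau$ be an integer with $\tau_0\le\tau\le\log^5T$.
Let $y^t$ be the strategy of $A$ in round $t$ of a sequence drawn from $\mu_\tau$, and put $y^t=y^1$ for $t\le0$.
Then, with $c_1=c_0^2/180$, every integer $u\ge1$ satisfies
\[
 \sum_{t=1}^N\E\min\bigl\{H^2(y^{t-u},y^t),\theta\bigr\}\ge c_1\frac{\tau\log d\,\log T}{\lceil\tau/u\rceil^2}.
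\]
\end{lemma}
\begin{proof}
Put $\kappa=\lceil\tau/u\rceil$, $Z_t=H(y^{t-u},y^t)$, and $F(s)=\sum_{t=1}^s\E Z_t$.
Note that $Z_t=0$ for $t\le1$.

\paragraph{Step 1. A bound on each time scale.}
Since $\kappa u\ge\tau$, the strategy $y^{t-\kappa u}$ depends only on blocks that precede the block of round $t$.
It is thus independent of $\ell^t$, and $\E\ip{y^{t-\kappa u}}{\ell^t}=\frac12$.
By Lemma~\ref{lem:hellinger} and the triangle inequality,
\[
 \frac12-\E\ip{y^t}{\ell^t}\le\E H(y^{t-\kappa u},y^t)\le\sum_{l=0}^{\kappa-1}\E Z_{t-lu}.
\]
Let $s\in[T^{1/4},N]$ be a multiple of $\tau$.
For large $T$, we have $s/\tau\ge m_0$.
Sum the last display over $t\le s$, and use \eqref{eq:best-action}, the goodness of $T$, and $\tau\ge8K$:
\[
 \kappa F(s)\ge\frac s2-\E\min_aL_a^s-\rho(s)
 \ge c_0\sqrt{s\log d}\,\bigl(\sqrt\tau-\sqrt{2K}\bigr)\ge\frac{c_0}2\sqrt{s\tau\log d}.
\]
Let $N_0=\lceil2T^{1/4}\rceil$.
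For large $T$, rounding an integer $s\in[N_0,N]$ down to a multiple of $\tau$ leaves at least $s/2$.
As $F$ is nondecreasing, it follows that
\begin{equation}\label{eq:scale}
 F(s)\ge\eta\sqrt s\quad\text{for all integers }s\in[N_0,N],\qquad\text{where }\eta=\frac{c_0\sqrt{\tau\log d}}{3\kappa}.
\end{equation}

\paragraph{Step 2. Adding the time scales.}
Put $w_t=\max\{t,N_0\}^{-1/2}$.
For large $T$,
\[
 \Sigma:=\sum_{t=1}^Nw_t^2=1+\sum_{s=N_0}^{N-1}\frac1{s+1}\ge\frac15\log T .
\]
Summation by parts, \eqref{eq:scale}, and $1-\sqrt{s/(s+1)}\ge1/(2(s+1))$ give
\[
 \sum_{t=1}^Nw_t\E Z_t=w_NF(N)+\sum_{s=N_0}^{N-1}(w_s-w_{s+1})F(s)\ge\frac\eta2\Sigma .
\]
If $0\le z\le\sqrt2$ and $0\le\lambda\le\theta/3$, then both $z^2$ and $\theta$ are at least $2\lambda z-\lambda^2$.
We apply this with $z=Z_t$ and $\lambda=\eta w_t/2$.
This choice is admissible for large $T$, because $\eta w_t\le T^{-1/8}\sqrt{\log^5T\,\log d}$.
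Therefore
\[
 \sum_{t=1}^N\E\min\{Z_t^2,\theta\}\ge\eta\sum_{t=1}^Nw_t\E Z_t-\frac{\eta^2}4\Sigma\ge\frac{\eta^2}4\Sigma
 \ge\frac{c_0^2}{180}\cdot\frac{\tau\log d\,\log T}{\kappa^2}.\qedhere
\]
\end{proof}

\subsection{Construction of the clock}
\begin{proof}[Proof of Lemma~\ref{lem:small-clock}]
Start with the list of Lemma~\ref{lem:crude}, which has $O(\sqrt T\log T)$ sequences and handles all pairs $s<t\le N$.
Let $\bar r=\lceil\log_2\log(8T)\rceil$.
For $r=0,\ldots,\bar r$, put
\[
 \tau_r=4^r\tau_0,\qquad n_r=\Bigl\lceil\frac{32\,\tau_0T}{c_12^r\log d\,\log T}\Bigr\rceil .
\]
By \eqref{eq:K}, $\tau_r=O(\log^4T)$, so Lemma~\ref{lem:forced} applies to each $\tau_r$ when $T$ is large.
For each $r$, add a group of $n_r$ independent random sequences.
Each of them equals $\frac12\one$ for a number of rounds $\xi$ that is uniform on $\{0,\ldots,T-1\}$, continues with an independent draw from $\mu_{\tau_r}$, and is cut off after round $T$.

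Fix $s<t\le T$ with $t>N$, and put $u=t-s$.
Let $r$ be the largest index in $\{0,\ldots,\bar r\}$ with $4^r\le u$.
Then $\lceil\tau_r/u\rceil\le\tau_0$.
By (E1), on a sequence $j$ of group $r$ the rule plays $x_j^t=y^{t-\xi}$ and $x_j^s=y^{t-\xi-u}$, in the notation of Lemma~\ref{lem:forced}.
Since $N<t\le T$, the variable $t-\xi$ takes each value in $[N]$ with probability $1/T$.
Hence
\[
 \E\min\{H^2(x_j^s,x_j^t),\theta\}\ge\frac{c_14^r\log d\,\log T}{\tau_0T}.
\]
The sum of these truncated distances over group $r$ has independent terms in $[0,\theta]$ and mean $\nu\ge32\cdot2^r$.
By the multiplicative Chernoff bound, it falls below $\nu/2$ with probability at most $e^{-\nu/(8\theta)}\le\exp(-4T^{1/16})$.
There are fewer than $T^2$ pairs $(s,t)$.
For large $T$, we can therefore fix an outcome in which $D(s,t)\ge16\cdot2^r$ for every such pair, with its own $r$.

If $r<\bar r$, then $2^r>\sqrt u/2$, and if $r=\bar r$, then $2^r\ge\log(8T)$.
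Together with Lemma~\ref{lem:crude}, this shows that
\[
 e^{-D(s,t)/2}\le e^{-4\sqrt{|t-s|}}+\frac1{8T}\qquad\text{for all distinct }s,t\in[T].
\]
Moreover, $2\sum_{u\ge1}e^{-4\sqrt u}\le2\bigl(e^{-4}+\int_1^\infty e^{-4\sqrt u}\,du\bigr)=\frac{13}4e^{-4}<\frac18$.
So \eqref{eq:clock} holds, and the list is a $T$-clock.

It remains to bound its size $m$.
As $K\ge1$ and $\tau_0\le9K$, for large $T$ we have
\[
 2m+1\le\frac{128\,\tau_0T}{c_1\log d\,\log T}+O(\sqrt T\log T)
 \le\frac{C_1KT}{\log d\,\log T}=\frac{C_1}{c_0^2}\cdot\frac{\rho(T)^2}{\log^2d\,\log T},
\]
where $C_1=1153/c_1$.
By \eqref{eq:K}, this quantity is at most $T^2$ for large $T$.
Finally, $2m+1\ge2N-1\ge\sqrt T$.
Since there are infinitely many good $T$, the lemma holds with $C_0=C_1/c_0^2$.
\end{proof}

\end{document}
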